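# The Kolmogorov quotient of a neural network: a short proof under a necessary and sufficient hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Riemannian metric on the outputs of a neural network induces a pseudodistance on its inputs. Benfenati and Marta stated that identifying the points at pseudodistance zero yields a smooth manifold, which is the base of a fiber bundle whose vertical vectors are the null vectors. We show that this statement is false under its original hypotheses: for a softplus network with five neurons the quotient has a branch point. We then give a short proof of the whole statement for every network for which it is true. The missing hypothesis is transversal completeness, and we prove that it is also necessary. A single composition of flows identifies the equivalence classes and provides both the charts and the local trivializations, so no quotient manifold theorem is needed. Finally, we verify the hypothesis for two families of networks.

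**Highlights**

- The quotient of a full rank softplus network need not be a manifold.
- The quotient theorem holds exactly when the pullback metric is transversally complete.
- One explicit map replaces Godement's criterion.

**Keywords:** Neural networks, Degenerate metrics, Kolmogorov quotient, Fiber bundles

## 1. Introduction

A trained neural network distinguishes some inputs and treats others as identical. Riemannian geometry describes this behaviour by measuring a curve of inputs through the corresponding curve of outputs [4]. Benfenati and Marta [1] developed this idea for sequences of smooth maps

$$M_0\xrightarrow{\Lambda_1}M_1\xrightarrow{\Lambda_2}\cdots\xrightarrow{\Lambda_n}M_n, \tag{1}$$

where $M_n$ is Riemannian and the pullback metrics may be degenerate. Their main result [1, Proposition 6, Lemma 1 and Proposition 7] says that the Kolmogorov quotient of $M_i$ is a smooth manifold, over which $M_i$ is a fiber bundle with path-connected fibers. This framework underlies the algorithms of [2, 3].

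The only proof we know of is the one in [1]. It replaces the metric equivalence relation by a second relation, applies Godement's criterion, and then draws on further lemmas about quotients and foliations. Along the way it takes for granted that points at pseudodistance zero are joined by a curve of length zero, and that the resulting submersion is locally trivial. Both steps can fail, and so can the conclusion. **The theorem therefore cannot be proved as printed.** We prove all of its conclusions under a hypothesis which they themselves imply, so no true instance is lost. The proof sweeps out a tube around a component of a level set and observes that short curves cannot leave it.

Several of our ideas come from earlier work. Trivializing a submersion by lifts goes back to Ehresmann [5]; see [8] for compositions of complete flows and [9] for the equivalence between local triviality and the existence of a complete connection. The closest antecedent is Molino's theory of transversally complete foliations ([6], [7, Chapter 4]), from which we take the hypothesis and the tube. These works concern submersions and leaf spaces. Our quotient is instead defined by a length pseudometric, of the kind studied in [10], and must first be shown to be a leaf space. We use none of their theorems.

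On the side of networks, Nguyen, Mukkamala and Hein [11] proved that decision regions are connected for essentially the architectures of our Section 5, and Kuehn and Kuntz [13] excluded critical points for narrowing networks. Our first counterexample is a smooth relative of the ReLU examples in [11, 12]. Lemma 1 adapts the mixed parametrization of exponential families [14].

Section 2 fixes the definitions. Section 3 recalls the statement of [1] and gives the counterexamples. Section 4 contains the proof, and Section 5 applies it to networks.

**Notations.** Manifolds are smooth, Hausdorff, second countable and without boundary. Curves are piecewise $\mathcal C^1$. The open ball of radius $\rho$ about $0\in\mathbb R^r$ is $B_\rho$. Results of [1] are numbered as in the arXiv text.

## 2. Preliminaries

Throughout, $f:M\to Y$ is a smooth map between connected manifolds and $h$ is a Riemannian metric on $Y$.

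### 2.1. Tools from differential geometry

A smooth vector field is *complete* if its flow is defined for all times. Compactly supported fields are complete [15, Theorem 9.16].

Suppose that $df$ has constant rank $r$. By the rank theorem [15, Theorem 4.12], every point has a chart $(u,v):V\to B\times B'$, with $B\subset\mathbb R^r$ and $B'$ open balls about the origin, such that $\psi\circ f=(u,0)$ on $V$ for some chart $\psi$ of $Y$. We call $V$ a *box* and the sets $\{u=\text{const}\}$ its *slices*.

A level set of $f$ meets a box in one slice or not at all. Hence each connected component of a level set is a closed embedded submanifold of codimension $r$, in which any two points are joined by a curve.

### 2.2. The singular metric and its quotient

The pullback $g=f^*h$ satisfies $\operatorname{Ker}g=\operatorname{Ker}df$. The *pseudolength* $\ell(\gamma)$ of a curve in $M$ is the length of $f\circ\gamma$. The *pseudodistance* $\delta(x,y)$ is the infimum of the pseudolengths of curves from $x$ to $y$.

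**Definition 1.** The *class* of $x$ is $[x]=\{y:\delta(x,y)=0\}$. The *Kolmogorov quotient* $Q$ is the set of classes with the quotient topology, and $\pi:M\to Q$ is the projection.

Short coordinate segments have small pseudolength, so $\delta$ is continuous by the triangle inequality. The $\delta$-balls are thus open unions of classes. It follows that $Q$ is Hausdorff. It is also path-connected, because $M$ is.

**Definition 2.** A curve is *null* if its pseudolength is zero, that is, if $f$ is constant along it. The *leaf* $L_x$ is the set of points joined to $x$ by a null curve.

When $df$ has constant rank, the leaves are the connected components of the level sets. In all cases $\delta(x,y)$ is at least the distance from $f(x)$ to $f(y)$, so

$$L_x\subseteq[x]\subseteq f^{-1}(f(x)). \tag{2}$$

## 3. The geometric framework

### 3.1. Assumptions and statement

The standing hypotheses of [1, Section 4] amount to the following.

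**Assumption 1.** The manifolds in (1) are connected and $M_n$ is Riemannian. The map $\Lambda_j$ is an embedding if $\dim M_{j-1}\le\dim M_j$, and a submersion otherwise.

Fix $i<n$ and put $M=M_i$, $Y=M_n$ and $f=\Lambda_n\circ\cdots\circ\Lambda_{i+1}$. The main result of [1] consists of three assertions.

- **(Q1)** $Q$ is a smooth manifold and $\pi$ is a smooth submersion with $\operatorname{Ker}d\pi=\operatorname{Ker}g$. In particular, $\dim Q=\operatorname{rank}df$.
- **(Q2)** $\pi:M\to Q$ is a smooth fiber bundle.
- **(Q3)** The classes are the leaves.

By (Q1) and (Q3), the classes are path-connected submanifolds which integrate $\operatorname{Ker}g$. In [1] the dimension of $Q$ is written as that of the image of the network. We read this as the rank of $df$, to which it is equal when the layers are submersions.

### 3.2. Why a further hypothesis is needed

**Example 1 (the quotient is not a manifold).** Let $s(z)=\ln(1+e^z)$ be the softplus function, which is among the activations admitted in [1]. On $M_0=\mathbb R^2$ consider the layers

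$$\begin{aligned}
\Lambda_1(x_1,x_2)&=(s(x_1),\,s(x_2)),\\
\Lambda_2(u,v)&=(s(\ln2-u),\,s(u-v-\ln2)),\\
\Lambda_3(y_1,y_2)&=s(y_1+y_2).
\end{aligned}$$

Put $M_j=\Lambda_j(M_{j-1})$ and give the open interval $M_3$ the Euclidean metric. The first two layers are diffeomorphisms and the third is a surjective submersion. All weight matrices have full rank, and each $M_j$ is diffeomorphic to a Euclidean space. Thus Assumptions 1–5 of [1] hold, as does the surjectivity required in [3].

We use the coordinates $a=2e^{-u}$ and $w=e^{y_1+y_2}=(1+a)(1+e^{-v}/a)$. Since $(u,v)$ ranges over $(0,\infty)^2$, they identify $M_0$ with

$$D=\Big\{(a,w):\ 0<a<2,\quad 1+a<w<4+\frac{(a-1)^2}{a}\Big\},$$

and $f=\ln(1+w)$. The level set $Z=\{w=4\}$ has two components, given by $0<a<1$ and $1<a<2$.

The domain $D$ contains the rectangle $(0,2)\times(3,4)$. We can therefore join any two points of $Z$ by descending to $w=4-\varepsilon$, moving horizontally and climbing back. This curve has pseudolength $2\ln\frac5{5-\varepsilon}$, which tends to zero with $\varepsilon$. By (2), $Z$ is a single class $q\in Q$, so (Q3) fails.

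The complement of $Z$ is the disjoint union of the nonempty open sets

$$\{w<4\},\qquad\{w>4,\ a<1\},\qquad\{w>4,\ a>1\}.$$

A curve which starts at a point $z$ of one of these sets and leaves it must meet $Z$. Its pseudolength is then at least $|f(z)-\ln5|>0$. Each set is thus a union of $\delta$-balls. Consequently $Q\setminus\{q\}$ is a disjoint union of three nonempty open sets, in the quotient topology and in the metric topology alike.

Removing a point from a connected manifold leaves at most two components. Hence $Q$ is not even a topological manifold.

If activations are required to be onto, the same argument applies to $M_0=D$ with the identity layer followed by the linear layer $(a,w)\mapsto w$.

**Example 2 (a manifold, but no bundle).** Let $M=\{(x,y,t):t<x^2+y^2\}$, which is diffeomorphic to $\mathbb R^3$, and let $f(x,y,t)=t\in\mathbb R$. The level sets are planes for $t<0$ and open annuli for $t\ge0$. They are connected, so by (2) we can identify $\pi$ with the surjective submersion $f$. Then (Q1) and (Q3) hold. However, (Q2) fails, because the fibers are not all homeomorphic.

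**Remark 1.** Assumption 1 does not guarantee constant rank either. The network $x\mapsto s(s(x)+s(-x))$ has a derivative which vanishes exactly at $x=0$, contrary to (Q1).

## 4. General results

In this section $f:M\to Y$ is any smooth map as in Section 2. Assumption 1 is not needed.

**Definition 3.** A smooth vector field on $M$ is *admissible* if it is complete and its flow takes null curves to null curves. The metric $g$ is *transversally complete* if there is an integer $r$ such that, for every $x\in M$, the values at $x$ of some $r$ admissible fields form a basis of a complement of $\operatorname{Ker}g_x$.

**Theorem 1.** *Assertions (Q1), (Q2) and (Q3) all hold if and only if $g$ is transversally complete.*

*Proof.* Suppose that $g$ is transversally complete. Then $df$ has constant rank $r$. Fix $x\in M$ and write $L=L_x$. Choose fields $X_1,\dots,X_r$ at $x$ as in Definition 3, with flows $\varphi^1,\dots,\varphi^r$, and set

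$$\varphi_t=\varphi^1_{t_1}\circ\cdots\circ\varphi^r_{t_r},\qquad c(t)=f(\varphi_t(x)),\qquad t\in\mathbb R^r.$$

The diffeomorphism $\varphi_t$ and its inverse preserve null curves, so $\varphi_t(L)$ is a leaf. The vectors $\partial_jc(0)=df(X_j(x))$ are linearly independent. Hence there are $R,\lambda>0$ such that on $B_R$ the map $c$ is injective and $|dc(\xi)|_h\ge\lambda|\xi|$ for all $\xi\in\mathbb R^r$.

*The tube.* Define

$$\Phi:B_R\times L\to M,\qquad\Phi(t,y)=\varphi_t(y).$$

Since $f$ is constant on leaves, $f(\Phi(t,y))=c(t)$. Thus $\Phi(t,y)$ determines $t$, and then $y$. Likewise, $d\Phi(\xi,\eta)=0$ gives $dc(\xi)=0$, so $\xi=0$ and then $\eta=0$. The dimensions agree, so $\Phi$ is a diffeomorphism onto an open set $U$.

Let $\tau:U\to B_R$ be the first component of $\Phi^{-1}$. Its fibers are the leaves $\varphi_t(L)$, and $f=c\circ\tau$ on $U$.

*The classes.* Let $0<\rho<R$. The set $\{|\tau|\le\rho\}$ is closed in $M$. Indeed, suppose that $z_k=\varphi_{t^{(k)}}(y_k)\to z$, with $|t^{(k)}|\le\rho$ and $y_k\in L$. Along a subsequence $t^{(k)}\to t$, and then $y_k\to\varphi_t^{-1}(z)$. This limit lies in $L$ because $L$ is closed.

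Consequently, a curve $\gamma$ which starts at $x$ and leaves the open set $\{|\tau|<\rho\}$ is still in $U$ at its first exit time $\theta$, with $|\tau(\gamma(\theta))|=\rho$. Therefore

$$\ell(\gamma)\ \ge\ \lambda\int_0^\theta\big|(\tau\circ\gamma)'\big|\ \ge\ \lambda\rho .$$

So $[x]\subseteq\{|\tau|<\rho\}$ for every $\rho\in(0,R)$, which means $[x]\subseteq L$. As $x$ is arbitrary, (2) gives (Q3).

*The charts.* The fibers of $\tau$ are now known to be classes. Hence $\pi(U)$ is open, and $\tau$ descends to a continuous bijection $\pi(U)\to B_R$ with continuous inverse $t\mapsto\pi(\varphi_t(x))$. We take these maps as charts. The transition to the chart of another tube, with first coordinate $\tau'$, is the smooth map $t\mapsto\tau'(\varphi_t(x))$. Countably many tubes cover $M$ and $Q$ is Hausdorff, so $Q$ is a smooth manifold of dimension $r$.

Read through $\Phi$ and the chart, $\pi$ is the projection $B_R\times L\to B_R$. It is therefore a smooth fiber bundle, with $\operatorname{Ker}d\pi=\operatorname{Ker}d\tau=\operatorname{Ker}df$. This proves (Q1) and (Q2).

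*The converse.* Assume (Q1) and (Q2), and let $r=\dim Q$. The null curves are the curves along which $\pi$ is constant. Given $x$, trivialize $\pi$ over a coordinate ball centred at $\pi(x)$, with coordinates $t$. Take a smooth function $\chi$ with compact support in the ball and $\chi(0)=1$. The fields $\chi(t)\,\partial/\partial t_j$ on the product extend by zero to smooth fields on $M$. Their flows are complete flows on the ball times the identity of the fiber, so they are admissible. Their values at $x$ form a basis of a complement of $\operatorname{Ker}g_x$. ∎

The accompanying statements [1, Propositions 8 and 9] follow from (Q1), as does the agreement of the two natural topologies on $Q$.

**Corollary 1.** *Assume (Q1). Then $f=\tilde f\circ\pi$ for a smooth immersion $\tilde f:Q\to Y$ with image $f(M)$, and $\delta$ induces the topology of $Q$. If $f$ is a surjective submersion with connected level sets, then $\tilde f$ is a diffeomorphism.*

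*Proof.* The map $\tilde f$ exists by (2). It is smooth because $\pi$ has smooth local sections, and it is an immersion because $\operatorname{Ker}d\pi=\operatorname{Ker}df$.

The distance of the Riemannian metric $\tilde f^*h$ induces the topology of $Q$ and is at most $\delta$. So open sets are $\delta$-open, and the reverse implication was noted in Section 2.2.

In the last case, (2) shows that $\tilde f$ is a bijective immersion between manifolds of equal dimension. ∎

Example 2 shows that the manifold assertion [1, Proposition 6] can hold without the bundle assertion. These cases also have a direct proof.

**Proposition 1.** *Let $df$ have constant rank $r$. The following are equivalent:*

1. *$Q$ is a topological manifold of dimension $r$;*
2. *$\pi$ is an open map;*
3. *(Q1) holds.*

*All three follow from (Q3). In particular, they hold if the level sets of $f$ are connected.*

*Proof.* By (2), two points of a box $V$ are in the same class exactly when they lie on the same slice. Thus $\pi|_V=\iota\circ u$, where $\iota:B\to Q$, $\iota(u)=\pi(u,0)$, is continuous and injective. The map $\pi$ is open if and only if every such $\iota$ is open.

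By Brouwer's invariance of domain, a continuous injection between topological manifolds of equal dimension is open. So 1 implies 2.

If 2 holds, the maps $\iota^{-1}$ are charts, and countably many of them cover the Hausdorff space $Q$. The transition to another box, with target chart $\psi'$, consists of the first $r$ components of $u\mapsto\psi'(f(u,0))$, so it is smooth. In these charts $\pi$ is $(u,v)\mapsto u$, which gives 3. Clearly 3 implies 1.

Finally, assume (Q3). We prove 2 by the standard argument for foliations. Let $O\subseteq M$ be open and put $S=\pi^{-1}(\pi(O))$. In each box, $S$ has the form $S'\times B'$, so its interior has the form $(\operatorname{int}S')\times B'$. Hence $\operatorname{int}S$ meets each leaf in a relatively open and closed set, and is therefore a union of leaves. It contains $O$, so by (Q3) it equals $S$. Thus $\pi(O)$ is open. ∎

## 5. Applications to Neural Networks

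We now check transversal completeness from the architecture. Let $M_0=\mathbb R^{d_0}$, let each $M_j\subseteq\mathbb R^{d_j}$ be open and connected, and let

$$\Lambda_j(x)=F_j(A_jx+b_j).$$

Here $A_j$ has full rank and $F_j$ is a diffeomorphism of $\mathbb R^{d_j}$ onto an open subset of $\mathbb R^{d_j}$. We call an activation *increasing* if it has the form $F(z)=(\sigma_1(z_1),\dots,\sigma_d(z_d))$, with each $\sigma_\alpha$ smooth and $\sigma_\alpha'>0$. Sigmoid and softplus are increasing.

**Lemma 1.** *Let $F$ be increasing, let $A:\mathbb R^d\to\mathbb R^r$ be linear and onto, and let $P$ be the orthogonal projection onto $\operatorname{Ker}A$. Then $W=AF(\mathbb R^d)$ is open, and $\Theta(z)=(AF(z),Pz)$ is a diffeomorphism of $\mathbb R^d$ onto $W\times\operatorname{Ker}A$.*

*Proof.* The maps $F$ and $A$ are open, so $W$ is open. Given $AF(z^0)\in W$ and $y\in\operatorname{Ker}A$, put

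$$E(z)=\sum_\alpha\int_{z^0_\alpha}^{z_\alpha}\big(\sigma_\alpha(t)-\sigma_\alpha(z^0_\alpha)\big)\,dt .$$

Each summand is nonnegative, is strictly convex in $z_\alpha$, and tends to infinity with $|z_\alpha|$. Hence the restriction of $E$ to the affine space $P^{-1}(y)=y+\operatorname{Im}A^T$ has exactly one critical point. Its critical points are the solutions of $A(F(z)-F(z^0))=0$ in that space. So $\Theta$ is bijective.

If $d\Theta_z(\xi)=0$, then $P\xi=0$, so $\xi=A^T\eta$ for some $\eta$. Then $\langle\xi,dF_z\xi\rangle=\langle\eta,A\,dF_z\xi\rangle=0$. Since $dF_z$ is positive definite, $\xi=0$. The inverse function theorem completes the proof. ∎

**Proposition 2.** *Suppose that $d_0\ge\dots\ge d_k\le\dots\le d_n$ for some $1\le k\le n$. Suppose also that $F_j$ is onto for $j\le k-2$ and, if $k\ge2$, that $F_{k-1}$ is onto or increasing. Then (Q1)–(Q3) hold on $M_0$ for every output metric. Moreover, $Q$ is diffeomorphic to an open subset of $\mathbb R^{d_k}$, and the bundle is trivial with fiber $\mathbb R^{d_0-d_k}$.*

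*Proof.* Call a smooth map $p:N\to N'$ *split* if it is the first component of a diffeomorphism $N\to N'\times\mathbb R^m$. Diffeomorphisms and affine surjections are split, and so is the map $AF:\mathbb R^d\to W$ of Lemma 1. Compositions of split maps are split: if $(p_1,q_1)$ and $(p_2,q_2)$ are such diffeomorphisms, so is $(p_2\circ p_1,\ q_2\circ p_1,\ q_1)$.

Thus $p=A_k\circ\Lambda_{k-1}\circ\cdots\circ\Lambda_1$ is split onto an open set $W\subseteq\mathbb R^{d_k}$. In the resulting coordinates $(w,y)\in W\times\mathbb R^{d_0-d_k}$ we have

$$f(w,y)=\Lambda_n\circ\cdots\circ\Lambda_{k+1}\big(F_k(w+b_k)\big),$$

which is an immersion as a function of $w$. The null curves are therefore those along which $w$ is constant. Every field $(\xi(w),0)$ with $\xi$ compactly supported in $W$ is admissible, so $g$ is transversally complete. Theorem 1 applies. The classes are the sets $\{w\}\times\mathbb R^{d_0-d_k}$, which identifies $\pi$ with $p$. ∎

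**Corollary 2.** *For a network as above with non-increasing widths, (Q1)–(Q3) hold on $M_0$ in each of the following cases:*

1. *the activations are onto, and the depth is arbitrary;*
2. *the activations are increasing, and there is at most one hidden layer.*

*Proof.* Take $k=n$ in Proposition 2. ∎

Example 1 has non-increasing widths, increasing activations and two hidden layers. The depth bound in the second case is therefore sharp.

## 6. Conclusions

The quotient theorem of [1] fails under its original hypotheses, and it holds exactly when the pullback metric is transversally complete. In that case the map $(t,y)\mapsto\varphi_t(y)$ identifies the classes, supplies the charts and trivializes the projection.

The distinction between leaves and classes also matters for the algorithms of [2, 3]. Following null directions explores a leaf. Under Theorem 1 that leaf is the whole class, whereas in Example 1 it can be a proper part of it.
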